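\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\normalsize\bfseries}{\thesection}{8pt}{}
\titleformat{\subsection}{\normalfont\normalsize\bfseries}{\thesubsection}{5pt}{}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\E{\operatorname{E}}
\def\bx{\boldsymbol{x}}
\def\bv{\boldsymbol{v}}
\def\bg{\boldsymbol{g}}
\def\bB{\boldsymbol{B}}
\def\bM{\boldsymbol{M}}
\def\bxi{\boldsymbol{\xi}}
\def\bbeta{\boldsymbol{\beta}}
\def\balpha{\boldsymbol{\alpha}}
\def\cG{\mathcal{G}}
\def\cW{\mathcal{W}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\cC{\mathcal{C}}
\def\bias{\mathrm{bias}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Sharp Polynomial-Time Rates for Doubly Robust Inference\\ under a Noisy XOR Hypothesis}
\end{center}
\begin{center}
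Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\hrule

{\small
\begin{quotation}
\noindent
A doubly robust confidence interval has to cover the average treatment effect when only one of two working models is right. We determine the computational cost of this requirement for generalized linear working models with $p=n^\gamma$ covariates, $0<\gamma<1$. The data are bounded, the treatment groups overlap, the covariate distribution is otherwise arbitrary, and the link has slope bounded away from zero and infinity. Let $s\in[1,2]$ be the H\"older exponent of the link, capped at two, and let $\eta\ge(p/n)^{1/2}$ bound the $L_2$ error of the wrong model. We construct a polynomial-time estimator with error $n^{-1/2}+\eta^{2-s}(p/n)^{s/2}$, up to a factor $n^{\eps}$. Under a standard hardness hypothesis for noisy XOR equations, no polynomial-time estimator has a better exponent. With unlimited computation the rate is $n^{-1/2}+p/n$, in the same sense, for every link. Thus, when the wrong model is arbitrary, root-$n$ empirical likelihood intervals exist for $\gamma<1/2$, can be computed in polynomial time for $\gamma<1-1/s$, and under the hypothesis cannot be for $\gamma>1-1/s$. If the working model also allows shrinkage toward an unknown constant, every non-polynomial link, including the logistic, behaves as if $s=1$. For $s<2$ the lower bound also holds, with no hardness hypothesis, for procedures that see the control group only through $\exp(p^{1-\eps})$ calibration totals of inverse-polynomial precision.

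\vspace{0.3cm}
\noindent
KEYWORDS \ Average treatment effect; calibration constraints; computational lower bound; doubly robust inference; empirical likelihood; minimax rate.
\end{quotation}
}

\hrule
\bigskip

\section{Introduction}
\label{sec:intro}

Estimates of a treatment effect from observational data usually rest on two working models, one for the propensity score (Rosenbaum and Rubin, 1983) and one for the outcome regressions. Doubly robust estimators are consistent when either model is correct (Robins, Rotnitzky and Zhao, 1994). A confidence interval with the same protection is harder to obtain, because the error in fitting the correct model has a first-order effect once the other model is wrong.

Calibration is the usual way to control this effect. Entropy balancing (Hainmueller, 2012) imposes a constraint for each covariate, whereas model calibration (Wu and Sitter, 2001; Han and Wang, 2013) imposes one for each fitted model. Huang, Wu and Zeng (2024) developed two sample empirical likelihood methods of the second kind, and gave the small number of constraints as a reason to prefer them. Their limit theory for the likelihood ratio assumes a fixed number of covariates, twice differentiable regression models and a correct propensity score model. Their simulations suggest that the intervals are doubly robust. This raises the question of how many constraints, and how much computation, doubly robust inference needs when the number of covariates $p$ grows with the sample size $n$.

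Two different answers are available for the attainable accuracy. Suppose the correct model can be fitted with error $\delta$ and the other model has error $\eta\ge\delta$. Augmented inverse probability weighting leaves a bias of order $\eta\delta$ (Chernozhukov et al., 2018). This product rate is optimal when nothing is known beyond the two error bounds (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). For smooth parametric models, the first-order term can be removed by balancing the gradient of the model (Kim and Haziza, 2014; Vermeulen and Vansteelandt, 2015; Athey, Imbens and Wager, 2018; Tan, 2020; Xia and Qiu, 2025). Gu, Yin, Cai and Fan (2026) and Gu (2026) recently obtained a remainder of order $\delta^2$ for general function classes, with no smoothness, by balancing differences of all pairs of functions in the class. Their bounds assume that an optimization problem over these differences has been solved.

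In this paper we find the best rate attainable in polynomial time for generalized linear working models, where $\delta=(p/n)^{1/2}$. We assume bounded data, overlap, an increasing bi-Lipschitz link and $p=n^\gamma$. Under a standard hardness hypothesis, the rate is
\begin{equation}
n^{-1/2}+\eta^{2-s}\delta^{s}
\label{eq:law}
\end{equation}
up to factors $n^\eps$, where $s\in[1,2]$ is the smoothness of the link. The product rate and the squared rate are the two endpoints of (\ref{eq:law}). Smoothness has no effect on the unrestricted minimax exponent, so second derivatives are needed here for computational reasons only.

A smooth link does not always help. Empirical likelihood calibration gives weights that are reciprocal to an affine function of the fitted values, so it is natural to include an unknown intercept and slope outside the link. With this addition the logistic model can still be fitted in polynomial time with error $\delta(\log n)^{1/2}$, but (\ref{eq:law}) holds with $s=1$. Two extra parameters therefore move the polynomial-time rate from one endpoint to the other.

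The lower bound is a reduction from noisy XOR equations, in the tradition of Berthet and Rigollet (2013) and Daniely (2016). Its main difficulty is that an easily fitted model leaks information about the secret of the XOR problem. Brennan and Bresler (2020) derived many lower bounds from conjectures that planted problems remain hard under leakage. We prove that the leakage arising here can be simulated from ordinary XOR equations, so that no stronger conjecture is needed. Because the simulation applies to any sufficiently weak local leakage, the bound covers every link in our class and matches the upper bound.

Section \ref{sec:setup} describes the models. Section \ref{sec:upper} gives the estimator, its empirical likelihood ratio intervals and the benchmark with unlimited computation. Section \ref{sec:lower} gives the lower bounds for running time and for the number of constraints. Section \ref{sec:remarks} contains further remarks, and all proofs are in the Appendix.

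\section{Causal Inference and Working Models}
\label{sec:setup}

Let $(\bx_j,T_j,Y_j)$, $j=1,\dots,n$, be independent observations from a distribution $P$. Here $\bx\in\mathbb{R}^p$ is a covariate vector, $T$ is a binary treatment and $Y=TY_1+(1-T)Y_0$ is the observed outcome. Write $\tau(\bx)=P(T=1\mid\bx)$ and $m_i(\bx)=\E(Y\mid\bx,T=i)$. We make the two usual identifying assumptions.
\begin{description}
\item[A1.] {\em Ignorability.} $(Y_1,Y_0)\perp T\mid\bx$.
\item[A2.] {\em Positivity.} $c\le\tau(\bx)\le1-c$ for a fixed $c\in(0,1/8]$.
\end{description}
The average treatment effect (ATE) is then $\theta(P)=\E\{m_1(\bx)-m_0(\bx)\}$. Regularity conditions {\bf R1}--{\bf R3} are listed in Section \ref{sec:reg}. In brief, $\|\bx\|_1\le1$, $Y\in[0,1]$ with non-degenerate conditional variance, the link $\phi$ on $[-1,1]$ has slope between $c$ and $1/c$, and $p$ and $\eta$ are powers of $n$ with $\delta\le\eta\le1$.

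The working class $\cW$ is one of
\begin{align*}
\cG&=\{\phi(\bbeta^\top\bx):\|\bbeta\|_\infty\le1\},\\
\cG^+&=\{(1-b)a+b\,\phi(\bbeta^\top\bx):a\in[2c,1-2c],\ b\in[0,1],\ \|\bbeta\|_\infty\le1\}.
\end{align*}
The first is a generalized linear model. The second consists of its convex combinations with a constant model, and is a simple instance of the combinations used in multiply robust inference (Xia and Qiu, 2025). Whenever $\cW=\cG^+$, we assume that $\phi$ is not a polynomial.

Let $\cP_\tau$ contain the distributions for which $\tau\in\cW$ and both $m_0$ and $m_1$ lie within $L_2(P)$ distance $\eta$ of $\cW$. Let $\cP_m$ contain those for which $m_0,m_1\in\cW$ and $\tau$ lies within distance $\eta$ of $\cW$. The doubly robust model is $\cP=\cP_\tau\cup\cP_m$. When $\eta=1$, the wrong model is arbitrary.

Let $\omega_k(\phi,t)$ be the largest absolute $k$-th difference of $\phi$ with step at most $t$. Define
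\[
s(\phi)=\sup\{s'\in[1,2]:\omega_2(\phi,t)=O(t^{s'})\}.
\]
The logistic and probit links have $s(\phi)=2$, and a piecewise linear link with a kink has $s(\phi)=1$. Every intermediate value $s'$ is attained, for example by $1/2+t/8+|t|^{s'}/32$. Throughout the paper,
\[
s=\begin{cases}s(\phi)&\text{if }\cW=\cG,\\ 1&\text{if }\cW=\cG^+,\end{cases}
\qquad \delta=(p/n)^{1/2},\qquad \varrho_n=\eta^{2-s}\delta^s .
\]

\section{Empirical Likelihood with Sequential Calibration}
\label{sec:upper}

\subsection{Fitting the Working Models}

Split the sample into three parts of size $N=\lfloor n/3\rfloor$. The first part is used for pilot fits. The following lemma shows that fitting is not the source of any difficulty.

\begin{lemma}
\label{lem:fit}
Under {\bf R1}--{\bf R3}, for each $f^0\in\{\tau,m_0,m_1\}$ one can compute in polynomial time an estimate $\hat f\in\cW$ such that
\[
\E\|\hat f-f^0\|_2^2\le C\Big\{\inf_{f\in\cW}\|f-f^0\|_2^2+\delta^2\log n\Big\}.
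\]
\end{lemma}

Denote the fits by $\hat\tau$, $\hat m_0$ and $\hat m_1$, and the coefficient vectors of $\hat\tau$ and $\hat m_1$ by $\hat\balpha$ and $\hat\bbeta$.

\subsection{Point Estimator and Likelihood Ratio Confidence Intervals}
\label{sec:proc}

We describe the construction for the treated arm. For the control arm, replace $T$, $\tau$ and $m_1$ by $1-T$, $1-\tau$ and $m_0$, and replace $1/\phi$ by $1/(1-\phi)$.

The units of the second part are processed in order. Each receives a weight $w$ and a predicted outcome $m$, chosen from the rectangle $[1,1/c]\times[0,1]$ before its treatment and outcome are used. The residuals are $U=1-Tw$ and $V=T(Y-m)$, and the calibration variables are
\[
\bxi^w=\begin{pmatrix}1/\hat\tau(\bx)-w\\ (1/\phi)'(\hat\balpha^\top\bx)\,\bx\end{pmatrix},
\qquad
\bxi^m=\begin{pmatrix}\hat m_1(\bx)-m\\ \phi'(\hat\bbeta^\top\bx)\,\bx\end{pmatrix}.
\]
When $s=1$, the last $p$ coordinates of both vectors are set to zero. Let $(\bxi,Z)$ run over the four pairs $(\bxi^w,U\pm V)$ and $(\bxi^m,V\pm U)$. For each pair, keep the sums
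\[
\bB_t=\sum_{j\le t}Z_j\bxi_j,\qquad \bM_t=\boldsymbol{I}+\sum_{j\le t}\bxi_j\bxi_j^\top .
\]
The aim is to keep every $\bB_t$ small. At step $t$, and for any covariate value $\bx$, define $S_1(w,m)$ and $S_2(w,m)$ as the coefficients of $U$ and $V$ in
\begin{equation}
US_1+VS_2=\sum_{\text{four pairs}}Z\,\bxi^\top(\bM_{t-1}+\bxi\bxi^\top)^{-1}\bB_{t-1}.
\label{eq:S}
\end{equation}
On a grid of mesh $n^{-3}$ in the rectangle, let $(w_t(\bx),m_{1t}(\bx))$ be the first point that minimizes
\begin{equation}
\max_{(w',m')}\ \{(w'-w)S_1(w,m)+(m'-m)S_2(w,m)\},
\label{eq:VI}
\end{equation}
where the maximum is over the four corners. Evaluate this rule at $\bx_t$ and update the sums. The rule is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005), combined with a quadratic potential from online regression (Azoury and Warmuth, 2001).

The resulting score for the treated arm is
\[
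H_1(\bx,T,Y)=\frac1N\sum_{t=1}^N\big[m_{1t}(\bx)+Tw_t(\bx)\{Y-m_{1t}(\bx)\}\big].
\]
Define $H_0$ in the same way and put $H=H_1-H_0$. Let $H^{(1)},\dots,H^{(N)}$ be its values on the third part of the sample. The estimator $\hat\theta$ is their mean, and the empirical likelihood ratio statistic (Owen, 1988) is
\[
\Lambda(\theta)=-2\max\Big\{\sum_j\log(N\pi_j):\pi_j>0,\ \sum_j\pi_j=1,\ \sum_j\pi_jH^{(j)}=\theta\Big\}.
\]
The procedure does not use $\eta$, and it does not need to be told which model is correct.

\begin{theorem}
\label{thm:upper}
Under {\bf R1}--{\bf R3}, $\hat\theta$ and $\Lambda$ can be computed in polynomial time, and for every $\eps>0$,
\[
\sup_{P\in\cP}\E|\hat\theta-\theta(P)|\le C(n^{-1/2}+n^\eps\varrho_n).
\]
If $\varrho_n=O(n^{-1/2-\eps})$ for some $\eps>0$, then $\Lambda(\theta(P))$ converges in distribution to $\chi^2_1$, uniformly over $\cP$.
\end{theorem}

In the latter case $\{\theta:\Lambda(\theta)\le\chi^2_1(\alpha)\}$, with $\chi^2_1(\alpha)$ the upper $\alpha$ quantile, is a doubly robust interval of length $O_p(n^{-1/2})$. It needs no scaling constant.

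\subsection{The Benchmark with Unlimited Computation}

If time is not restricted, the gradient can be replaced by a net of the whole working class, which has $\exp\{O(p\log n)\}$ elements.

\begin{theorem}
\label{thm:stat}
Under {\bf R1}--{\bf R3}, there is a version of the procedure for which
\[
\sup_{P\in\cP}\E|\hat\theta-\theta(P)|\le C(n^{-1/2}+\delta^2\log n).
\]
If $p\log n=o(n^{1/2})$, its statistic $\Lambda(\theta(P))$ converges to $\chi^2_1$ uniformly over $\cP$. Conversely, for every $\eps>0$ and all large $n$, every estimator has error at least $C^{-1}(n^{-1/2}+n^{-\eps}\delta^2)$ with probability at least $1/3$ at some $P\in\cP$.
\end{theorem}

This rate is the one to be expected from Gu et al.\ (2026) and Gu (2026), and the lower bound follows the moment-matching approach of Zeng, Balakrishnan, Han and Kennedy (2024). We include a proof so that the comparison is made within a single model.

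\section{Limits on Running Time and on the Number of Constraints}
\label{sec:lower}

\subsection{Two Families of Distributions}
\label{sec:families}

The hard instances have $k$ categorical factors nested within $L$ blocks. Fix integers $k,q,L$ with $1+kqL\le p$, and numbers $t_0$ and $h>0$ with $|t_0|+kh\le1$. Put $\mu=\phi(t_0)$.

We first define a reference distribution $\nu$. The first coordinate of $\bx$ is always $t_0$, and the next $kqL$ coordinates are indexed by a block $\ell$, a factor $f$ and a level $i$. With probability $1-\eta^2$ the unit is inactive, and all coordinates but the first are zero. Otherwise it is assigned to a uniform block $\ell$. For each factor $f\le k$ it then draws a uniform level $i_f\le q$ and a uniform sign $\iota_f$, and coordinate $(\ell,f,i_f)$ is set to $h\iota_f$. The remaining coordinates are zero. Under $\nu$, $T$ and $Y$ are independent Bernoulli$(\mu)$ variables, independent of $\bx$.

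Given a secret $\bv\in\{-1,1\}^{kqL}$, put $u_f=\iota_fv_{\ell,f,i_f}$ for an active unit. For every $\bv$, the vector $(u_1,\dots,u_k)$ is uniform on $\{-1,1\}^k$ within each block. Define
\[
\chi_S=\prod_{f\in S}u_f,\qquad \chi=\chi_{\{1,\dots,k\}},\qquad F=b\Big\{\phi\Big(t_0+h\sum_fu_f\Big)-\mu\Big\},
\]
where $b=1$ for $\cG$ and $0<b\le1$ for $\cG^+$. For inactive units put $\chi=F=0$. Then $\mu+F$ and the constant $\mu$ both belong to $\cW$.

Let $P_{\bv,\sigma}$ have density
\begin{equation}
1+A(T,Y)F(\bx)+\sigma B(T,Y)\chi(\bx)
\label{eq:density}
\end{equation}
with respect to $\nu$, where
\begin{align*}
\text{for the outcome family:}&\quad A=\frac{T(Y-\mu)}{\mu(1-\mu)},\quad B=1-T;\\
\text{for the propensity family:}&\quad A=\frac{T-\mu}{\mu(1-\mu)},\quad B=T(Y-\mu).
\end{align*}
The term $AF$ carries the correct model. The term $\sigma B\chi$ makes the other model wrong in the direction of a hidden $k$-way interaction. It changes the ATE because the link gives $F$ a component in the same direction.

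\begin{lemma}
\label{lem:family}
Assume {\bf R2}, {\bf R3} and $s<2$. Fix $s'\in(s,2)$, $k\ge3$ and $\sigma\in(0,c/2]$. Let $\zeta=\zeta_n>0$ tend to zero with $\zeta_n/\zeta_{n+1}$ bounded. For infinitely many $n$, and for all large $n$ if $\cW=\cG^+$, one can choose $t_0,h,b$ so that $|F|\le C\zeta$ and the following hold for all $q$, $L$ and $\bv$.
\begin{enumerate}
\item[(i)] $P_{\bv,0}$ and $P_{\bv,\sigma}$ belong to $\cP_m$ in the outcome family and to $\cP_\tau$ in the propensity family. Under $P_{\bv,0}$ both models are correct.
\item[(ii)] Their ATEs $\theta_0$ and $\theta_\sigma$ do not depend on $\bv$, and $|\theta_\sigma-\theta_0|\ge\eta^2\zeta^{s'}/C$.
\end{enumerate}
\end{lemma}

\subsection{Polynomial-Time Procedures}

A noisy XOR equation of arity $r$ on $Q$ variables is a pair $(S,z)$, where $S$ is a uniform $r$-subset of $\{1,\dots,Q\}$. In the planted case, $z=e\prod_{i\in S}v_i^*$. Here $\bv^*$ is a uniform sign vector shared by all equations, and the signs $e$ are independent with mean $\rho$. In the null case, the labels $z$ are independent uniform signs. The advantage of a test is the absolute difference between its acceptance probabilities in the two cases.

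\begin{description}
\item[H.] {\em Noisy XOR hypothesis.} For every integer $D$ there are $r\ge3$ and $\rho\in(0,1)$ such that every polynomial-size family of randomized circuits, given $Q^D$ independent equations of arity $r$, has advantage tending to zero as $Q\to\infty$.
\end{description}

This is a form of the sparse learning parity with noise assumption (Feige, 2002; Alekhnovich, 2003; Applebaum, Barak and Wigderson, 2010). It is commonly conjectured to hold for every $r>2D$. Lower bounds for statistical queries (Feldman, Perkins and Vempala, 2018) and for sums of squares (Kothari, Mori, O'Donnell and Witmer, 2017) support it, and Bangachev, Bresler, Tiegel and Vaikuntanathan (2024) review the evidence. It remains unproved.

Hypothesis {\bf H} does not apply directly to (\ref{eq:density}), since $F$ contains main effects and low-order interactions of the secret. In the next lemma these terms carry little information about any one block, but their total information over the blocks may be a power of $n$. The lemma shows that they can nevertheless be generated without knowing the secret.

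\begin{lemma}
\label{lem:sim}
Assume {\bf R2} and {\bf R3}. Fix $\eps\in(0,\gamma)$, $r\ge3$ and $\rho\in(0,1)$, and put
\[
R=\lceil1/\eps\rceil,\quad k=2^Rr,\quad q=\lceil n^\eps\rceil,\quad L=\Big\lfloor\frac{p-1}{kq}\Big\rfloor,\quad \zeta=n^{-\eps}\Big(\frac{L}{n\eta^2}\Big)^{1/2}.
\]
Let $F$ in (\ref{eq:density}) be any function of $(u_1,\dots,u_k)$ with $|F|\le C\zeta$. For each of the two families and each $\sigma\in[0,\rho/2]$, there is a polynomial-size randomized circuit that maps $n^2$ equations of arity $r$ on $rq$ variables to $n$ observations, with the following properties.
\begin{enumerate}
\item[(i)] In the planted case, the output is within $o(1)$ in total variation of the mixture of $P_{\bv,\sigma}^{n}$ over a uniform $\bv$.
\item[(ii)] In the null case, the distribution of the output does not depend on $\sigma$.
\end{enumerate}
\end{lemma}

The proof writes the likelihood of a block, up to a negligible error, as a signed combination of likelihoods that involve only $R$ interactions each. Any $R$ interactions treat some $r$ factors alike, and the XOR instance is embedded in those factors. The signed combination is then realized by rejection sampling.

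\begin{theorem}
\label{thm:lower}
Assume {\bf R1}--{\bf R3}, {\bf H} and $s<2$. Let $\cP'$ be either $\cP_\tau$ or $\cP_m$, and fix $\eps>0$. The following hold for infinitely many $n$, and for all large $n$ if $\cW=\cG^+$.
\begin{enumerate}
\item[(i)] Any given polynomial-time estimator $\tilde\theta$ satisfies
\[
\sup_{P\in\cP'}P\{|\tilde\theta-\theta(P)|\ge n^{-\eps}\varrho_n\}\ge1/3.
\]
\item[(ii)] Any given polynomial-time interval with coverage at least $0.9$ throughout $\cP'$ has length at least $n^{-\eps}\varrho_n$ with probability at least $3/4$, at some distribution for which both models are correct.
\end{enumerate}
\end{theorem}

The bound holds even if the analyst is told which model is correct. For $\cP_m$, the distribution in (ii) is a completely randomized experiment. When $s=2$ we have $\varrho_n=\delta^2$, and Theorem \ref{thm:stat} supplies the lower bound. Theorems \ref{thm:upper}--\ref{thm:lower} therefore establish (\ref{eq:law}) for every $s$, and they locate the threshold for root-$n$ inference.

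\begin{corollary}
Assume {\bf R1}--{\bf R3} with $p=\lfloor n^\gamma\rfloor$ and $\eta=1$. Uniformly valid root-$n$ intervals for the ATE exist if $\gamma<1/2$, and can be computed in polynomial time if $\gamma<1-1/s$. If $\gamma>1-1/s$ and {\bf H} holds, no polynomial-time estimator is uniformly root-$n$ consistent over $\cP$.
\end{corollary}

For example, take the logistic link, $\eta=1$ and $p=n^{0.4}$. With $\cG$, the rate $n^{-1/2}$ is attained in polynomial time. With $\cG^+$ it is still attainable, but under {\bf H} the best exponent in polynomial time is that of $n^{-0.3}$.

\subsection{Procedures Based on Calibration Constraints}

A calibration constraint uses the other treatment group only through the mean of one function. We call a procedure a {\em $K$-constraint procedure} if it has access to the data in the following way. It sees the group sizes and all treated records, and may use unlimited computation. It may ask for up to $K$ totals $\E\{g(\bx,Y)\mid T=0\}$, with $|g|\le1$. Each $g$ may depend on the treated records and on earlier answers. Each answer may be any number within $n^{-D}$ of the population value, for a fixed $D>0$.

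This is a statistical query model (Kearns, 1998) for one arm only. For $D>1/2$ its answers are more accurate than sample means, but a procedure has to tolerate arbitrary errors of the permitted size. Iterative fitting of a propensity score model, entropy balancing and model calibration all use the control group through totals of this kind.

\begin{theorem}
\label{thm:constraints}
Assume {\bf R1}--{\bf R3} and $s<2$. Fix $\eps\in(0,1)$ and $D>0$, and let $K\le\exp(p^{1-\eps})$. For infinitely many $n$, and for all large $n$ if $\cW=\cG^+$, every $K$-constraint estimator has error at least $n^{-\eps}\varrho_n$ with probability at least $1/3$, for some $P\in\cP_m$ and some rule for giving permitted answers.
\end{theorem}

Theorem \ref{thm:constraints} does not use {\bf H}. For $\cG^+$ and $\eta=1$, the lower bound has the same exponent as the error $\delta$ of the fitted model itself. Passing from two constraints to $p$, or even to $\exp(p^{1-\eps})$, cannot improve on that exponent.

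\section{Conclusions and Additional Remarks}
\label{sec:remarks}

Under {\bf R1}--{\bf R3} and {\bf H}, the polynomial-time rate of doubly robust inference is $n^{-1/2}+\eta^{2-s}\delta^s$, up to factors $n^\eps$. It is governed by how far the correct model can depart from its linear approximation on the scale that the data cannot resolve. A rough link permits such a departure at its rough points. In $\cG^+$ it occurs when $b$ is of order $\delta/\eta$ or somewhat smaller, where the index is poorly identified. Under {\bf H}, the squared remainder available for general function classes cannot always be achieved in polynomial time, even for a smooth model with $p+2$ parameters that is easy to fit.

The lower bounds pass to larger working classes. Those for $\cG^+$ apply, for instance, to mixtures of two logistic regressions and to networks with a sigmoid hidden unit, whenever these classes contain $\cG^+$.

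The results have several limits. They concern worst-case covariate distributions and polynomially growing $p$, and do not conflict with the fixed-dimensional theory of Huang, Wu and Zeng (2024). The constants in the lower bounds are very poor, and we make no claim about particular sample sizes. The procedure of Section \ref{sec:proc} splits the sample and is not claimed to be semiparametrically efficient. Polynomial links in $\cG^+$ are not covered, and their rates may depend on the degree.

\section{Appendix}

\subsection{Regularity Conditions}
\label{sec:reg}

\begin{itemize}
\item[{\bf R1}] Every distribution in $\cP$ satisfies {\bf A1}, {\bf A2}, $\|\bx\|_1\le1$, $0\le Y\le1$ and $\E\{\operatorname{var}(Y\mid\bx,T)\}\ge c$.
\item[{\bf R2}] The link $\phi:[-1,1]\to[2c,1-2c]$ is fixed and satisfies $c\le\{\phi(t)-\phi(t')\}/(t-t')\le1/c$ for $t\ne t'$. It can be evaluated to inverse-polynomial accuracy in polynomial time, and so can $\phi'$ when $s>1$.
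\item[{\bf R3}] $p=\lfloor n^\gamma\rfloor$ and $\eta=n^{-\kappa}$, with fixed $\gamma\in(0,1)$ and $\kappa\in[0,(1-\gamma)/2]$.
\end{itemize}

The letter $C$ denotes constants that may depend on fixed quantities, but not on $n$ or $P$. In the lower bounds, a polynomial-time procedure is any polynomial-size family of randomized circuits that reads the data to polynomially many bits. Constants such as values of $\phi$ may be built into the circuits, with exponentially small rounding error. In the upper bounds we suppress rounding, since all tolerances are inverse polynomials and all inverted matrices have eigenvalues at least one.

We use three facts from Chapter 2 of DeVore and Lorentz (1993), for a continuous function $\phi$ on an interval.
\begin{enumerate}
\item[(a)] If $\omega_2(\phi,t)=O(t^{s'})$ with $1<s'<2$, then $\phi'$ exists and is H\"older continuous of order $s'-1$.
\item[(b)] If $\omega_k(\phi,t)=O(t^{s'})$ with $k\ge3$ and $0<s'<2$, then $\omega_2(\phi,t)=O(t^{s'})$. This follows from Marchaud's inequality.
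\item[(c)] If all $k$-th differences of $\phi$ vanish, then $\phi$ is a polynomial.
\end{enumerate}
Both working classes have a $1/n$-net in the supremum norm whose logarithmic size is at most $Cp\log n$. This holds because $\phi$ is Lipschitz and $\|\bx\|_1\le1$.

\subsection{Proof of Lemma \ref{lem:fit}}

\begin{proof}
Let $W_j$ be the response, which is $T_j$ or $Y_j$. Let $I_j$ indicate the units used in the fit, so that $I_j$ is $1$, $T_j$ or $1-T_j$. Write $\langle f,g\rangle_N=N^{-1}\sum_jI_jf_jg_j$, with norm $\|\cdot\|_N$. Let $f^*\in\cW$ be a best $L_2$ approximation to $f^0$, with parameters $(a^*,b^*,\bbeta^*)$.

Take $(a,b)$ on a grid of mesh $1/n$, with $b=1$ only in the case of $\cG$. For each grid point, minimize the convex function
\[
\frac1N\sum_jI_j\big[b\,\Phi(\bbeta^\top\bx_j)-\{W_j-(1-b)a\}\bbeta^\top\bx_j\big],\qquad\Phi'=\phi,
\]
over the cube to within $1/n$. Projected gradient descent does this in polynomial time. Among the resulting members of $\cW$, let $\hat f$ minimize $\|W-f\|_N$.

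Consider the grid point nearest to $(a^*,b^*)$. Denote its fit by $\tilde f$ and its coefficient vector by $\tilde\bbeta$, and put $y=(\tilde\bbeta-\bbeta^*)^\top\bx$. Comparing the objective at $\tilde\bbeta$ and $\bbeta^*$, and using the lower bound on the slope, gives
\[
\frac{bc}{2}\|y\|_N^2\le\Xi\|y\|_N+\frac1n,\qquad
\Xi=\|\Pi(W-f^0)\|_N+\|f^*-f^0\|_N+\frac Cn .
\]
Here $\Pi$ is the empirical projection on linear functions of $\bx$, so $\E\|\Pi(W-f^0)\|_N^2\le p/N$. Multiplying by $b$ shows that $b\|y\|_N\le C(\Xi+n^{-1/2})$. Hence
\[
\E\|\tilde f-f^0\|_N^2\le C(\|f^*-f^0\|_2^2+\delta^2).
\]

Now define
\begin{align*}
\Xi_1&=\sup_{f\in\cW}\big\{4|\langle W-f^0,f-f^0\rangle_N|-\|f-f^0\|_N^2\big\},\\
\Xi_2&=\sup_{f\in\cW}\big[\E\{I(f-f^0)^2\}-2\|f-f^0\|_N^2\big].
\end{align*}
Apply Hoeffding's inequality to the first expression, conditionally on the $\bx_j$ and $I_j$, and Bernstein's inequality to the second. A union bound over the net shows that both suprema have expectation at most $C\delta^2\log n$. The choice of $\hat f$ gives $\|\hat f-f^0\|_N^2\le3\|\tilde f-f^0\|_N^2+2\Xi_1$. Positivity gives $c\|\hat f-f^0\|_2^2\le2\|\hat f-f^0\|_N^2+\Xi_2$. The lemma follows.
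\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We treat the treated arm; the control arm is identical. Write $\E_t$ for expectation given the pilot sample and the first $t-1$ units of the second part. Put $e_{wt}=1/\tau-w_t$ and $e_{mt}=m_1-m_{1t}$. Given also $\bx_t$, the residuals $U_t$ and $V_t$ have means $\tau e_{wt}$ and $\tau e_{mt}$. The $t$-th term of $H_1$ has bias
\[
\bias_t=-\E_t(\tau e_{wt}e_{mt})
\]
for $\E(Y_1)$. The bias of $H_1$, given the first two parts, is the average $\overline{\bias}$ of these terms.

Let $f$ be a function bounded by $C$, which may depend on the pilot sample. Put $\lambda=c/4$ and $d_t=f(\bx_t)-m_{1t}(\bx_t)$. We say that $f$ is a {\em comparator for $m_1$} if, for both signs,
\begin{equation}
\E\Big[\sum_{t=1}^N\{d_t(V_t\pm U_t)-\lambda d_t^2\}\Big]_+\le Cp\log n .
\label{eq:regret}
\end{equation}
A comparator for $1/\tau$ is defined in the same way, with $d_t=f(\bx_t)-w_t(\bx_t)$ and $U_t\pm V_t$.

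\begin{lemma}
\label{lem:bias}
If $f$ is a comparator for $m_1$ and $\psi=m_1-f$, then
\begin{align}
\frac1N\sum_t\E e_{mt}^2&\le C(\delta^2\log n+\E\psi^2),\label{eq:l2}\\
\E|\overline{\bias}|&\le C\Big(\delta^2\log n+\E\psi^2+\frac1N\sum_t\E|\psi e_{wt}|\Big).\label{eq:bias}
\end{align}
The same holds for a comparator for $1/\tau$, with $\psi=1/\tau-f$ and with $e_{mt}$ and $e_{wt}$ exchanged.
\end{lemma}

\begin{proof}
Let $G_t^\pm$ be the summands in (\ref{eq:regret}). Since $d_t=e_{mt}-\psi$,
\[
\E_tG_t^\pm=\E_t\{\tau d_t(d_t+\psi)-\lambda d_t^2\}\mp\{\bias_t+\E_t(\tau\psi e_{wt})\}.
\]
The first term on the right is at least $(c/4)\E_td_t^2-\E_t\psi^2/(2c)$. Averaging over the two signs, summing over $t$ and using (\ref{eq:regret}) gives
\begin{equation}
\sum_t\E d_t^2\le C(p\log n+N\E\psi^2),
\label{eq:dsq}
\end{equation}
which implies (\ref{eq:l2}). Using each sign separately gives
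\[
\Big|\sum_t\bias_t\Big|\le\sum_\pm\Big\{\Big[\sum_tG_t^\pm\Big]_++\Big|\sum_t(G_t^\pm-\E_tG_t^\pm)\Big|\Big\}+C\sum_t\E_t(\psi^2+|\psi e_{wt}|).
\]
As $|G_t^\pm|\le C|d_t|$, each martingale sum has expected absolute value at most $C(\sum_t\E d_t^2)^{1/2}\le C(1+\sum_t\E d_t^2)$. Now (\ref{eq:bias}) follows from (\ref{eq:regret}) and (\ref{eq:dsq}). The other case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Each evaluation of the rule (\ref{eq:VI}) searches a grid of polynomial size, so the procedure runs in polynomial time.

\medskip\noindent{\em (1) The linear expansions are comparators.}
By Brouwer's theorem, the map that sends $(w,m)$ to the projection of $(w+S_1,m+S_2)$ on the rectangle has a fixed point. At that point (\ref{eq:VI}) is at most zero. The vectors $\bxi$ are bounded, $\|\bB_{t-1}\|_2\le Cn$ and $\bM_{t-1}\succeq\boldsymbol{I}$, so (\ref{eq:VI}) is $Cn$-Lipschitz in $(w,m)$. Its value at the chosen grid point is therefore at most $1/n$ for large $n$. The true pair $(1/\tau,m_1)$ lies in the rectangle, and hence
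\begin{equation}
\E_t(U_tS_1+V_tS_2)=\E_t\{\tau(e_{wt}S_1+e_{mt}S_2)\}\le1/n .
\label{eq:drift}
\end{equation}

For each of the four pairs let $\Psi_t=\bB_t^\top\bM_t^{-1}\bB_t$. Since $\bM_t\succeq\bM_{t-1}$,
\[
\Psi_t\le\Psi_{t-1}+2Z_t\bxi_t^\top\bM_t^{-1}\bB_{t-1}+Z_t^2\bxi_t^\top\bM_t^{-1}\bxi_t .
\]
The middle terms, summed over the four pairs, are controlled by (\ref{eq:S}) and (\ref{eq:drift}). For the last terms, $Z_t$ is bounded and
\[
\sum_t\bxi_t^\top\bM_t^{-1}\bxi_t\le\log\det\bM_N\le Cp\log n .
\]
Thus $\E\Psi_N\le Cp\log n$ for each pair.

Let $\tilde\bg=(1,\bg^\top)^\top$ with $\|\bg\|_\infty\le2$, and let $d_t=\tilde\bg^\top\bxi_t$. Then
\[
\sum_td_tZ_t=\tilde\bg^\top\bB_N\le\lambda\tilde\bg^\top\bM_N\tilde\bg+\frac{\Psi_N}{4\lambda}
\le\lambda\sum_td_t^2+\lambda(1+4p)+\frac{\Psi_N}{4\lambda}.
\]
It follows that $\hat m_1$ and $1/\hat\tau$ are comparators. When $s>1$, so are
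\[
\hat m_1+\phi'(\hat\bbeta^\top\bx)\bg^\top\bx\qquad\text{and}\qquad1/\hat\tau+(1/\phi)'(\hat\balpha^\top\bx)\bg^\top\bx .
\]

\medskip\noindent{\em (2) The bias.}
Suppose that $P\in\cP_m$. Apply (\ref{eq:l2}) to the comparator $1/\hat\tau$ and use Lemma \ref{lem:fit}. This gives
\[
N^{-1}\sum_t\E e_{wt}^2\le C\eta^2\log n .
\]
If $s=1$, put $s'=1$ and take the comparator $\hat m_1$. If $s>1$, fix $s'\in(1,s)$ and take the linear expansion with $\bg=\bbeta-\hat\bbeta$, where $m_1=\phi(\bbeta^\top\bx)$. Fact (a) and the lower bound on the slope show that $|\psi|\le C|m_1-\hat m_1|^{s'}$, and this is trivially true when $s=1$. In particular, $\E\psi^2\le C\delta^2\log n$.

The errors $e_{wt}$ are bounded and $2/(2-s')\ge2$. H\"older's inequality therefore gives
\[
\frac1N\sum_t\E|\psi e_{wt}|\le C\big\{\E(m_1-\hat m_1)^2\big\}^{s'/2}\Big(\frac1N\sum_t\E e_{wt}^2\Big)^{1-s'/2}\le C\delta^{s'}\eta^{2-s'}\log n .
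\]
Since $\delta^2\le\varrho_n$ and $\eta/\delta\le n^{1/2}$, (\ref{eq:bias}) yields
\[
\E|\overline{\bias}|\le C\varrho_n\,n^{(s-s')/2}\log n .
\]
Taking $s'$ close to $s$ makes this $O(n^\eps\varrho_n)$ for any $\eps>0$. For $P\in\cP_\tau$, exchange the two roles. The functions $1/\phi$ and $1/(1-\phi)$ also have H\"older derivatives of order $s'-1$ when $s>1$, so the same bound holds.

\medskip\noindent{\em (3) The third part of the sample.}
Given the first two parts, the $H^{(j)}$ are independent, identically distributed and bounded. This proves the risk bound. All weights are at least one, so their conditional variance $\varsigma^2$ is at least $\E\{\operatorname{var}(Y\mid\bx,T)\}\ge c$.

If $\varrho_n=O(n^{-1/2-\eps})$, the conditional bias is $o_p(n^{-1/2})$ along every sequence in $\cP$. The variables $y_j=\{H^{(j)}-\theta(P)\}/(\varsigma N^{1/2})$ then satisfy
\[
\sum_jy_j\to_d\mathrm{N}(0,1),\qquad\sum_jy_j^2\to_p1,\qquad\max_j|y_j|\to0,
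\]
and they take both signs with probability tending to one. These conditions imply that the empirical likelihood ratio statistic converges to $\chi^2_1$ (Hjort, McKeague and Van Keilegom, 2009, Theorem 2.1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}

\begin{proof}
{\em (1) Upper bound.}
For each element $f$ of a $1/n$-net of $\cW$, consider $f$ as a candidate for $m_1$ and $1/f$ as a candidate for $1/\tau$. For each candidate and each sign, form the product $\prod_{j\le t}(1+\lambda'd_jZ_j)$. Here $d_j$ is as in (\ref{eq:regret}), and $Z_j$ is $V_j\pm U_j$ or $U_j\pm V_j$ accordingly. Choose the constant $\lambda'>0$ so that $|\lambda'd_jZ_j|\le1/2$ and $\lambda'Z_j^2\le\lambda$.

The increment of the sum of all these products has the form $US_1+VS_2$, with $S_1$ and $S_2$ affine in $(w,m)$. Use these functions in (\ref{eq:VI}), on a grid fine enough that the minimum is at most $1/n$. By (\ref{eq:drift}), the expected sum at time $N$ is at most $\exp(Cp\log n)$.

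Now $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, so the logarithm of each product is at least $\lambda'\sum_t(d_tZ_t-\lambda d_t^2)$. Jensen's inequality shows that every candidate satisfies (\ref{eq:regret}). The correct model has a candidate with $|\psi|\le C/n$, so (\ref{eq:bias}) gives $\E|\overline{\bias}|\le C\delta^2\log n$. Step (3) of the previous proof completes the argument.

\medskip\noindent{\em (2) Lower bound.}
The term $n^{-1/2}$ follows by comparing two constant regressions $m_1$ that differ by a small multiple of $n^{-1/2}$.

For the other term, fix $k>1/\eps$ and put $\mu=\phi(0)$. Let $\bx$ equal each of the $p$ coordinate vectors with probability $n^{-1-\eps}$, and let it be zero otherwise. Take $Y$ binary and $m_0=\mu$, with $\tau=m_1=\mu$ at zero. For each coordinate cell draw $(u_1,\dots,u_k)$ independently and uniformly from $\{-1,1\}^k$, and set
\[
\tau=\mu+\frac ck\sum_fu_f,\qquad m_1=\mu+\frac{\sigma}{\tau}\prod_fu_f,\qquad\sigma=\pm c^2 .
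\]
The range of $\phi$ contains $[\mu-c,\mu+c]$, and the cells have total mass at most $\eta^2$. These distributions therefore belong to $\cP_\tau$.

The probabilities of $(T,Y)$ in a cell are affine in $\tau$ and $\sigma\prod_fu_f$. For at most $k$ observations in the cell, the part of the likelihood that is odd in $\sigma$ is $\prod_fu_f$ times a polynomial in $\tau$ of degree less than $k$. This part has mean zero. The two mixtures thus agree unless some cell has more than $k$ observations, which has probability at most $pn^{-\eps(k+1)}\to0$.

On the other hand, the law of large numbers gives
\[
\theta(P)=\sigma pn^{-1-\eps}\Big\{\E\Big(\tau^{-1}\prod_fu_f\Big)+o_p(1)\Big\}.
\]
The expectation is a nonzero multiple of a $k$-th difference of $1/t$, which is not zero. The two mixtures are asymptotically indistinguishable, while their ATEs differ by a constant multiple of $n^{-\eps}\delta^2$.
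\end{proof}

\subsection{Proof of Lemma \ref{lem:family}}

\begin{proof}
Let $\Delta$ be the mean of $F\chi$ over uniform $(u_1,\dots,u_k)$. It equals $2^{-k}b$ times the $k$-th difference of $\phi$ with step $2h$, centred at $t_0$. We first arrange that $|F|\le C\zeta$ and $|\Delta|\ge\zeta^{s'}/C$.

For $\cG^+$, fact (c) gives fixed $t_0$ and $h$ with a nonzero difference, and we take $b=\zeta$. For $\cG$, suppose that $\omega_k(\phi,2\zeta_n)\le\zeta_n^{s'}$ for all large $n$. Since $\omega_k$ is monotone and $\zeta_n/\zeta_{n+1}$ is bounded, this would give $\omega_k(\phi,t)=O(t^{s'})$. By fact (b), it would contradict $s'>s$. Hence for infinitely many $n$ there are $t_0$ and $h\le\zeta$ with a difference of size at least $\zeta^{s'}$, and then $|F|\le k\zeta/c$. In both cases the nodes lie in $[-1,1]$, so $|t_0|+kh\le1$.

Since $\E_\nu A=0$ and $\E_\nu\chi=0$, (\ref{eq:density}) is a probability density for large $n$. In the outcome family, $\bx$ has density $1+(1-\mu)\sigma\chi$, and
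\[
m_1=\mu+F,\qquad m_0=\mu,\qquad\tau=\frac{\mu}{1+(1-\mu)\sigma\chi}.
\]
Therefore $\theta_\sigma-\theta_0=(1-\mu)\sigma\eta^2\Delta$. In the propensity family, $\bx$ has its reference distribution, and
\[
\tau=\mu+F,\qquad m_0=\mu,\qquad m_1=\mu+\frac{\sigma\mu^2(1-\mu)\chi}{\mu+F}.
\]
Expanding $1/(\mu+F)$ gives $\theta_\sigma-\theta_0=-(1-\mu)\sigma\eta^2\{\Delta+O(\zeta^2)\}$. As $s'<2$, part (ii) follows in both families.

In each family the misspecified function differs from $\mu$ by at most $\sigma\le c/2$, and only on active units, which have probability $\eta^2$. It is thus within $L_2$ distance $\eta$ of $\cW$. All three regression functions lie in $[3c/2,1-3c/2]$, which gives positivity and the variance bound in {\bf R1}. Potential outcomes satisfying {\bf A1} are obtained by drawing $Y_i$ from Bernoulli$(m_i(\bx))$, independently of $T$ given $\bx$. This proves (i).
\end{proof}

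\subsection{Proof of Lemma \ref{lem:sim}}

\begin{proof}
Divide the $rq$ variables into $r$ groups of size $q$, and keep the equations that have one variable in each group. Each equation is kept with probability at least $r!/r^r$, so with probability tending to one there are $n$ of them. In the planted case, a kept equation consists of uniform levels $i_1,\dots,i_r$ and the label $z=e\prod_{g\le r}v^*_{g,i_g}$. Each simulated observation will use at most one equation, and no equation is used twice.

\medskip\noindent{\em (1) Two types of observation.}
Within a block, the density (\ref{eq:density}) is an equal mixture of the probability densities $1+2AF$ and $1+2\sigma B\chi$. Call observations from these components {\em leak} and {\em parity} observations.

The simulator first decides, independently for each unit, whether it is active, and if so its block and type. These choices involve neither $\bv$ nor $\sigma$. Inactive units are drawn from $\nu$. The number of leak observations in a block is binomial with mean $n\eta^2/(2L)$, and $n\eta^2/L\ge q$. With probability tending to one, every block has at most $n\eta^2/L$ of them. We condition on an allocation with this property. In each block, the number $N_\ell$ of leak observations then satisfies
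\begin{equation}
N_\ell\zeta^2\le n^{-2\eps}.
\label{eq:weak}
\end{equation}
Densities below are taken with respect to products of $\nu$ conditioned on the block.

\medskip\noindent{\em (2) A signed decomposition of the likelihood.}
Write $2F=\sum_St_S\chi_S$, where $S$ ranges over the subsets of $\{1,\dots,k\}$. Then $\sum_St_S^2\le C\zeta^2$. For a family $\cV$ of such subsets, let
\[
\cL_\cV=\prod_{j=1}^{N_\ell}\Big\{1+A_j\sum_{S\in\cV}t_S\chi_S(\bx_j)\Big\},\qquad A_j=A(T_j,Y_j).
\]
The joint density $\cL$ of the leak observations is the case in which $\cV$ contains all subsets.

Expand $\cL$ into monomials $\prod_{j\in I}A_jt_{S_j}\chi_{S_j}(\bx_j)$. These are orthogonal, because each $A_j$ has mean zero and is independent of $\bx_j$, and the $\chi_S$ are orthonormal. Let $\cL'$ be the sum of the monomials in which at most $R$ distinct sets $S_j$ occur. Every omitted monomial has $|I|>R$, so (\ref{eq:weak}) gives
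\begin{equation}
\|\cL-\cL'\|_1\le\Big\{\sum_{i>R}(CN_\ell\zeta^2)^i\Big\}^{1/2}\le Cn^{-\eps(R+1)}\le Cn^{-1-\eps}.
\label{eq:trunc}
\end{equation}

The monomials that use exactly the sets in a family $\mathcal{U}$ sum to $\sum_{\cV\subset\mathcal{U}}(-1)^{|\mathcal{U}\setminus\cV|}\cL_\cV$. Summing over $|\mathcal{U}|\le R$ gives $\cL'=\sum_{|\cV|\le R}c_\cV\cL_\cV$, with integers $c_\cV$ that depend only on $k$, $R$ and $\cV$. Setting every $t_S$ to zero shows that $\sum_\cV c_\cV=1$. Let $J$ be the number of families with $|\cV|\le R$, which is a constant. Then
\begin{equation}
\cL'=\frac1J\sum_{|\cV|\le R}\{1+Jc_\cV(\cL_\cV-1)\}.
\label{eq:signed}
\end{equation}

\medskip\noindent{\em (3) Embedding the equations.}
For each block, independently, draw $\cV$ uniformly from the $J$ families. Classify the $k=2^Rr$ factors according to which members of $\cV$ contain them. There are at most $2^R$ classes, so some class has at least $r$ factors. Let $\Gamma$ consist of $r$ factors from that class. Every $S\in\cV$ either contains $\Gamma$ or is disjoint from it.

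Draw independent uniform signs $v'_{\ell,f,i}$. Define the secret by
\[
v_{\ell,f,i}=\begin{cases}v'_{\ell,f,i}&\text{if }f\notin\Gamma,\\ v'_{\ell,f,i}\,v^*_{g,i}&\text{if $f$ is the $g$-th element of }\Gamma.\end{cases}
\]
Then $\bv$ is uniform, and it is independent of $\bv^*$ and all the families $\cV$. The simulator can evaluate $\chi_S$ whenever $S$ is disjoint from $\Gamma$.

To generate a covariate vector in block $\ell$, take a new equation and use its levels for the factors in $\Gamma$. Draw the other levels and all the signs $\iota_f$ uniformly. Put
\[
\tilde z=z\prod_{f\in\Gamma}\iota_fv'_{\ell,f,i_f}.
\]
In the planted case $\tilde z=e\chi_\Gamma(\bx)$, where $e$ is independent of $\bx$. In the null case $\tilde z$ is a uniform sign, independent of $\bx$ and of the simulator's other choices.

\medskip\noindent{\em (4) Parity observations.}
Generate $(\bx,\tilde z)$ as in (3), and compute $y=\tilde z\chi_{\Gamma^c}(\bx)$. Draw $(T,Y)$ from $\nu$, and then a sign $y'$ with mean $2\sigma B(T,Y)/\rho$. This is possible because $|B|\le1$ and $\sigma\le\rho/2$. Multiply $\iota_1$ by $yy'$ and output the result.

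In the planted case $y=e\chi(\bx)$, so the new value of $\chi$ is $ey'$. Given $(T,Y)$, it has mean $2\sigma B$ and is independent of the levels and the other signs, which are uniform. The output therefore has density $1+2\sigma B\chi$, whatever $\cV$ is. In the null case $y$ is an independent uniform sign, and the output has the reference distribution. This is the only step that uses $\sigma$, which proves (ii).

\medskip\noindent{\em (5) Leak observations.}
Generate $(\bx_j,\tilde z_j)$ for $j\le N_\ell$, and compute
\[
g_j=\sum_{S\in\cV,\ S\cap\Gamma=\emptyset}t_S\chi_S(\bx_j)+\frac{\tilde z_j}{\rho}\sum_{S\in\cV,\ S\supset\Gamma}t_S\chi_{S\setminus\Gamma}(\bx_j).
\]
As functions of $(T_j,Y_j)_{j\le N_\ell}$, define
\[
\tilde\cL=\prod_j(1+A_jg_j),\qquad G=1+Jc_\cV(\tilde\cL-1),
\]
and let $G^\circ$ be $G$ truncated to $[0,2]$. Propose all the pairs $(T_j,Y_j)$ from $\nu$, and accept them jointly with probability $G^\circ/2$. The $\bx_j$ and $\tilde z_j$ are held fixed between proposals. Stop after at most $n$ proposals.

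Fix any values of the $\bx_j$ and $\tilde z_j$. We have $|g_j|\le C\zeta$, so under the proposal $\E G=1$, $\E G^2\le C$ and $\log\tilde\cL=\sum_jA_jg_j+O(n^{-2\eps})$. By Hoeffding's inequality and (\ref{eq:weak}), $G\ne G^\circ$ has probability at most $2\exp(-n^{2\eps}/C)$. The Cauchy--Schwarz inequality then shows that $\E|G-G^\circ|$ is exponentially small in $n^{2\eps}$. The acceptance probability is at least $1/3$ for large $n$. Hence the output has a conditional density within $O(n^{-2})$ of $G$ in $L_1$.

In the planted case, averaging $\tilde\cL$ over the independent noise signs gives $\cL_\cV$. Given $(\bv^*,\bv,\cV)$, the leak observations thus have a density within $O(n^{-2})$ of $1+Jc_\cV(\cL_\cV-1)$. Given $(\bv^*,\bv)$, the family $\cV$ is still uniform. By (\ref{eq:signed}) and (\ref{eq:trunc}), the leak observations then have a density within $O(n^{-1-\eps})$ of $\cL$.

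Given $(\bv^*,\bv)$, different blocks are independent. The parity observations are independent of the leak observations, since they use other equations and their distribution does not depend on $\cV$. Summing the errors over the $L\le n$ blocks proves (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Put $\eps_0=\min(\eps/5,\gamma/2)$ and $D=\lceil2/\eps_0\rceil$. Take $r$ and $\rho$ from {\bf H}, and let $\sigma=\min(c,\rho)/2$. Use the parameters of Lemma \ref{lem:sim} with $\eps_0$ in place of $\eps$. Then $(rq)^D\ge n^2$, $n$ is polynomial in $rq$, and $\zeta\asymp n^{-3\eps_0/2}\delta/\eta$.

Choose $s'\in(s,2)$ with $s'-s\le\eps_0$, and apply Lemma \ref{lem:family} to the family that lies in $\cP'$. Since $\delta/\eta\ge n^{-1/2}$, for the large $n$ supplied by that lemma we have
\begin{equation}
|\theta_\sigma-\theta_0|\ge C^{-1}\eta^2\zeta^{s'}\ge C^{-1}n^{-4\eps_0}\varrho_n>2n^{-\eps}\varrho_n .
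\label{eq:gap}
\end{equation}

Let $\bar P_\sigma$ be the mixture of $P_{\bv,\sigma}^n$ over uniform $\bv$, and consider any polynomial-time test on $n$ observations. Compose it with the simulator for $\sigma$. By Lemma \ref{lem:sim}(i) and {\bf H}, its acceptance probability under $\bar P_\sigma$ differs by $o(1)$ from that on the simulator's null output. The same is true with $0$ in place of $\sigma$. The two null outputs have the same distribution by Lemma \ref{lem:sim}(ii). The test therefore has the same acceptance probability under $\bar P_\sigma$ and $\bar P_0$, up to $o(1)$.

For (i), use the test that accepts when $\tilde\theta$ is closer to $\theta_\sigma$ than to $\theta_0$. Its two error probabilities sum to $1-o(1)$. By (\ref{eq:gap}), under one of the mixtures $\tilde\theta$ has error at least $n^{-\eps}\varrho_n$ with probability at least $1/2-o(1)$. The same then holds at some component of that mixture.

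For (ii), use the test that accepts when the interval contains $\theta_\sigma$. It accepts with probability at least $0.9$ under $\bar P_\sigma$, and hence at least $0.9-o(1)$ under $\bar P_0$. Under $\bar P_0$ the interval thus contains both $\theta_0$ and $\theta_\sigma$ with probability at least $0.8-o(1)$. The same holds at some $P_{\bv,0}$, where both models are correct.
\end{proof}

\subsection{Proof of Theorem \ref{thm:constraints}}

\begin{proof}
Use the outcome family with $L=1$, $q=\lfloor(p-1)/k\rfloor$ and $\sigma=c/2$, where $k\ge3$ is a fixed integer larger than $8D/(\gamma\eps)$. Put $\vartheta=n^{-D}$ and $\zeta^2=p^{1-\eps}/(n\eta^2)$. Apply Lemma \ref{lem:family} with $s'-s\le(1-\gamma)\eps$. For the large $n$ that it supplies,
\[
|\theta_\sigma-\theta_0|\ge C^{-1}\varrho_n\,n^{-(s'-s)/2}p^{-\eps}>2n^{-\eps}\varrho_n .
\]

By Hoeffding's inequality and a union bound, there is a set $\cC\subset\{-1,1\}^q$ of size $\lfloor\exp(q^{1-\eps/2}/4)\rfloor$ in which distinct vectors have inner product at most $q^{1-\eps/4}$ in absolute value. Draw $\bv$ uniformly from $\cC$, and use it as the secret of every factor. Write $\chi^{\bv}$ for the resulting $\chi$. For distinct $\bv,\bv'\in\cC$ and large $n$,
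\[
|\E_\nu(\chi^{\bv}\chi^{\bv'})|\le q^{-k\eps/4}\le\vartheta^2/2 .
\]

Call $\E_\nu(g\mid T=0)$ the default answer to the query $g$. It is exact under $P_{\bv,0}$. Under $P_{\bv,\sigma}$ it is permitted unless $|\E_\nu(g\chi^{\bv}\mid T=0)|>\vartheta$. We count the exceptional secrets as in Blum et al.\ (1994). If there are $J$ of them, correlate $g$ with a suitably signed sum of the corresponding $\chi^{\bv}$. The Cauchy--Schwarz inequality gives $J\vartheta\le(J+J^2\vartheta^2/2)^{1/2}$, so $J\le2/\vartheta^2$.

Run the procedure with default answers throughout, and let $\cC'$ collect the secrets that are exceptional for at least one query. This set depends only on the treated records, the group sizes and the random seed, and $|\cC'|\le2K/\vartheta^2$. The joint distribution of these inputs and $\bv$ is the same for $\sigma$ and for $0$.

If the data came from $\nu$, the event $\bv\in\cC'$ would have probability at most $2K/(\vartheta^2|\cC|)$. The Kullback--Leibler divergence of $P_{\bv,0}^n$ from $\nu^n$ is at most $n\E_\nu(AF)^2\le Cp^{1-\eps}$. The data processing inequality therefore gives
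\[
\Pr(\bv\in\cC')\le\frac{Cp^{1-\eps}+\log2}{\log\{\vartheta^2|\cC|/(2K)\}}\longrightarrow0 ,
\]
because $\log|\cC|\asymp p^{1-\eps/2}$ and $\log K\le p^{1-\eps}$.

Give the default answer whenever it is permitted, and the exact answer otherwise. The outputs under $P_{\bv,0}$ and $P_{\bv,\sigma}$ can then be coupled to agree outside the event $\bv\in\cC'$. A common output cannot be within $n^{-\eps}\varrho_n$ of both ATEs. For some $\bv$ and one of the two distributions, the error is therefore at least $n^{-\eps}\varrho_n$ with probability at least $1/2-o(1)$.
\end{proof}

\section*{REFERENCES}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Alekhnovich, M. (2003). More on average case vs approximation complexity. {\em Proceedings of FOCS}, 298--307.
\item Applebaum, B., B. Barak, and A. Wigderson (2010). Public-key cryptography from different assumptions. {\em Proceedings of STOC}, 171--180.
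\item Athey, S., G. W. Imbens, and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. {\em Journal of the Royal Statistical Society, Series B} 80, 597--623.
\item Azoury, K. S. and M. K. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. {\em Machine Learning} 43, 211--246.
\item Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Bangachev, K., G. Bresler, S. Tiegel, and V. Vaikuntanathan (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
\item Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. {\em Proceedings of COLT}.
\item Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. {\em Proceedings of STOC}, 253--262.
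\item Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. {\em Proceedings of COLT}.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. {\em Econometrics Journal} 21, C1--C68.
\item Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. {\em Proceedings of STOC}.
\item DeVore, R. A. and G. G. Lorentz (1993). {\em Constructive Approximation}. Springer.
\item Feige, U. (2002). Relations between average case complexity and approximation complexity. {\em Proceedings of STOC}, 534--543.
\item Feldman, V., W. Perkins, and S. Vempala (2018). On the complexity of random satisfiability problems with planted solutions. {\em SIAM Journal on Computing} 47, 1294--1338.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
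\item Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hainmueller, J. (2012). Entropy balancing for causal effects. {\em Political Analysis} 20, 25--46.
\item Han, P. and L. Wang (2013). Estimation with missing data: beyond double robustness. {\em Biometrika} 100, 417--430.
\item Hjort, N. L., I. W. McKeague, and I. Van Keilegom (2009). Extending the scope of empirical likelihood. {\em Annals of Statistics} 37, 1079--1111.
\item Huang, J., C. Wu, and L. Zeng (2024). Sample empirical likelihood methods for causal inference. arXiv:2403.16283.
\item Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\em Journal of the ACM} 45, 983--1006.
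\item Kim, J. K. and D. Haziza (2014). Doubly robust inference with missing data in survey sampling. {\em Statistica Sinica} 24, 375--394.
\item Kothari, P. K., R. Mori, R. O'Donnell, and D. Witmer (2017). Sum of squares lower bounds for refuting any CSP. {\em Proceedings of STOC}.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. {\em Biometrika} 75, 237--249.
\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. {\em Journal of the American Statistical Association} 89, 846--866.
\item Rosenbaum, P. R. and D. B. Rubin (1983). The central role of the propensity score in observational studies for causal effects. {\em Biometrika} 70, 41--55.
\item Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. {\em Annals of Statistics} 48, 811--837.
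\item Vermeulen, K. and S. Vansteelandt (2015). Bias-reduced doubly robust estimation. {\em Journal of the American Statistical Association} 110, 1024--1036.
\item Vovk, V., A. Takemura, and G. Shafer (2005). Defensive forecasting. {\em Proceedings of AISTATS}.
\item Wu, C. and R. R. Sitter (2001). A model-calibration approach to using complete auxiliary information from survey data. {\em Journal of the American Statistical Association} 96, 185--193.
\item Xia, X. and Y. Qiu (2025). Multiply robust inference of average treatment effects by high-dimensional empirical likelihood. arXiv:2509.00312.
\item Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}

\end{document}
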